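# Of Mice and Medians: A Short Analysis of the Cutoff-Median Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cutoff-Median Sketch of Servan-Schreiber, Wagner, Indyk and Kraska counts the $B$ heaviest of $N$ stream elements exactly and answers all other queries with a sampled median frequency. Their main theorem states that on Zipfian data its absolute, weighted and relative errors are $O(\log(N/B))$, $O(N/B)$ and $\frac12-O(B/N)$.

We give a short, self-contained proof with explicit constants. The relative errors of the light elements form two arithmetic progressions, and all three bounds follow from this fact. The original proof obtains the third bound by replacing the median with the constant 1. Ours covers that variant and the median in the same lines. For the sampled median, the third bound needs a large enough sample, and we show that such a condition is unavoidable.

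## 1 Introduction

A frequency estimation algorithm reads a stream in small space and then reports roughly how often each element occurred. In the learning-based setting of Hsu *et al.* [5], an oracle points out the frequent elements (**heavy-hitters**), which receive counters of their own. The remaining elements (**mice**) share the rest of the memory.

Servan-Schreiber *et al.* [8] proposed giving every mouse the same estimate: the median frequency in a random sample of mice. The proof of their main theorem [8, Theorem 4.2] compares the sampled median with the true one. It invokes a two-sided rank approximation lemma, whose proof is not included there, and converts it into a perturbation inequality for frequencies. The three error metrics are then treated separately. The absolute error uses the optimality of the true median, the weighted error is split into two sums, and the relative error is computed for a different estimator.

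We observe that the comparison with the true median can be dropped. Under Zipf's law, estimating the frequency of element $i$ by that of element $K$ has relative error exactly $|i-K|/K$. The maximum of these numbers controls the first two metrics, and their mean controls the third.

**Contributions.** We prove the three bounds by one argument (Section 4). It needs no perturbation inequality, no optimality property of the median and no change of estimator. Its only probabilistic step is a one-sided counting bound, proved in full, and it relies on no result of [8]. It also gives explicit constants and bounds the relative error of the actual median algorithm.

**Limitations.** We work in the setting of [8, Theorem 4.2], with Zipfian frequencies and an error-free oracle. We read its third bound as an upper bound $\frac12-cB/N$ with a constant $c>0$. We prove this unconditionally for the estimator for which [8] proves it. For the sampled median, we prove it when the accuracy parameter satisfies $\epsilon\le B/(2N)$. With no condition on the sample size, the claim is false for the sampled median (Appendix B). Neither appendix is used in the main proof.

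## 2 Related Work

Earlier analyses differ in how the mice are estimated.

**Hashing-based estimates.** Hsu *et al.* [5] pass the mice to a hashing-based sketch, an approach analyzed further by Aamand, Indyk and Vakilian [3]. Aamand *et al.* [2] reduce the weighted error by rounding small estimates down to zero.

**Estimates without hashing.** The closest short argument we know is the analysis of learned Misra–Gries by Aamand *et al.* [1]. That algorithm never overestimates, so the error of a mouse is at most its frequency, and one tail sum bounds the weighted error. Schmierer and Bercea [7, Theorem 5.1] obtain the same weighted bound by answering zero for every mouse, an option also noted in [8, footnote 1].

Our first two bounds use the same tail-sum idea. These results do not imply the theorem of [8], however. The median overestimates about half of the mice, and answering zero has relative error $1-B/N$. Our third bound extends the arithmetic series that [8, Appendix D.1] sums for the constant estimate 1. Table 1 compares the guarantees.

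| Analysis | Absolute | Weighted | Relative (estimate 1) | Relative (sampled median) |
|---|---|---|---|---|
| [8] | $O(\log\frac NB)$ | $O(\frac NB)$ | $\frac12-\Omega(\frac BN)$ | not analyzed |
| Theorem 2 | $(1+\epsilon)\ln\frac NB$ | $(1+\epsilon)\frac NB$ | $\frac12-\frac B{2N}$ | $(1+\epsilon)(\frac12-\frac B{2N})$ |

Table 1: Error bounds on Zipfian streams, where $\epsilon$ is the accuracy parameter of the median estimate.

## 3 Preliminaries

### 3.1 Notation

The $N$ distinct elements are named by rank, and element $i$ has the Zipfian frequency $f_i:=N/i$. Elements $1,\dots,B$ are the heavy-hitters and $B+1,\dots,N$ are the mice. We assume $1\le B<N$, since all errors vanish when $B=N$.

### 3.2 Estimation Error

For estimates $\tilde f_i$, the three metrics of [8] are

$$
\mathrm{Err}_{abs}:=\frac1N\sum_{i=1}^N|\tilde f_i-f_i|,\qquad
\mathrm{Err}_{wt}:=\frac1N\sum_{i=1}^N|\tilde f_i-f_i|\,f_i,\qquad
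\mathrm{Err}_{rel}:=\frac1N\sum_{i=1}^N\frac{|\tilde f_i-f_i|}{f_i}.
$$

They are called *expected* errors because they average over the queried element.

### 3.3 The Cutoff-Median Sketch

With an error-free oracle, the sketch behaves as follows.

1. It reports $\tilde f_i:=f_i$ for every heavy-hitter.
2. It draws $n$ mice independently and uniformly. Let $K$ be their median (either middle element if $n$ is even).
3. It reports $\tilde f_i:=f_K$ for every mouse.

As in [8], uniform sampling is a primitive of the algorithm. Its streaming implementation [4] plays no part in the error analysis. Appendix A covers other sampling conventions.

We also consider two deterministic choices of $K$. The **exact-median variant** takes a median of all the mice. The **unit variant** takes $K=N$, so that every mouse is estimated as 1. The latter is the estimator whose relative error is analyzed in [8].

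## 4 Analysis of the Cutoff-Median Sketch

### 4.1 Overview

We bound all three errors in terms of one number,

$$
\lambda:=\max\Big\{1,\ \frac{N+1-K}{K}\Big\}.
$$

It equals 1 whenever $K\ge(N+1)/2$, so the only danger is that $K$ is too small. Section 4.2 shows that this is unlikely, and Section 4.3 proves the theorem.

### 4.2 The sampled median is rarely heavy

We use the standard counting argument for majority votes, familiar from the amplification lemma in Sipser's textbook [9].

**Lemma 1.** *For every $t\ge1$, the sampled median satisfies*

$$
\Pr[\lambda>t]\le\Big(\frac{4t}{(1+t)^2}\Big)^{n/2}.
$$

*Proof.* Call a mouse $i$ *bad* if $i<\frac{N+1}{1+t}$. Since $tB\ge1$, we have $\frac{N+1}{1+t}-B\le\frac{N-B}{1+t}$. Hence each draw is bad with probability $p\le\frac1{1+t}\le\frac12$.

If $\lambda>t$, then $K$ is bad, and so are at least half of the draws. There are at most $2^n$ such patterns of bad and good draws. Each has probability at most $(p(1-p))^{n/2}$, because $p\le1-p$. Finally, $p(1-p)\le t/(1+t)^2$. $\square$

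### 4.3 Error bounds in the Zipfian case

**Theorem 2.** *Let $0<\epsilon\le1$, $0<\delta<1$ and $n\ge18\ln(1/\delta)/\epsilon^2$. With probability at least $1-\delta$, the Cutoff-Median Sketch satisfies all of the following:*

1. $\mathrm{Err}_{abs}\le(1+\epsilon)\ln(N/B)$.
2. $\mathrm{Err}_{wt}\le(1+\epsilon)\,N/B$.
3. $\mathrm{Err}_{rel}\le(1+\epsilon)\big(\frac12-\frac B{2N}\big)$.

*The unit and exact-median variants always satisfy these bounds with $\epsilon=0$.*

*Proof.* The relative error of mouse $i$ is

$$
\rho_i:=\frac{|f_K-f_i|}{f_i}=\frac{|i-K|}{K}.
$$

The numerators form two arithmetic progressions: $0,\dots,K-B-1$ for $i\le K$, and $1,\dots,N-K$ for $i>K$ (empty if $K=N$). In each, the first and last terms add up to at most $\lambda K$. Therefore **every $\rho_i$ is at most $\lambda$, and their mean is at most $\lambda/2$**. Summing over the mice gives

$$
\begin{aligned}
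\mathrm{Err}_{abs}&=\sum_{i>B}\frac{\rho_i}{i}\ \le\ \lambda\int_B^N\frac{dx}{x}=\lambda\ln\frac NB,\\
\mathrm{Err}_{wt}&=N\sum_{i>B}\frac{\rho_i}{i^2}\ \le\ \lambda N\int_B^\infty\frac{dx}{x^2}=\lambda\,\frac NB,\\
\mathrm{Err}_{rel}&=\frac1N\sum_{i>B}\rho_i\ \le\ \lambda\,\frac{N-B}{2N}.
\end{aligned}
\tag{1}
$$

Both variants have $K\ge(N+B)/2\ge(N+1)/2$, so $\lambda=1$. For the sampled median, Lemma 1 gives

$$
\Pr[\lambda>1+\epsilon]\le\Big(1-\frac{\epsilon^2}{(2+\epsilon)^2}\Big)^{n/2}\le e^{-n\epsilon^2/18}\le\delta.\qquad\square
$$

To recover [8, Theorem 4.2], take $\delta=1/\mathrm{poly}(N)$. Then $n=O(\log(N)/\epsilon^2)$ samples suffice, which is within the sample size used there. The absolute and weighted errors are $O(\log(N/B))$ and $O(N/B)$ for every $\epsilon\le1$. The relative error is at most $\frac12-\frac B{2N}$ for the unit variant. It is at most $\frac12-\frac B{4N}$ for the sampled median when $\epsilon\le\frac B{2N}$.

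**Remark.** The unit variant has relative error exactly $(N-B)(N-B-1)/(2N^2)\ge\frac12-\frac{3B}{2N}$, so its gap below $\frac12$ is $\Theta(B/N)$. Taking $B=N-1$ shows that no constant $c>\frac12$ makes $\frac12-cB/N$ a valid bound for all $B$ and $N$. In particular, the explicit expression $\frac12-\frac{B-0.5}{N}$ in [8, Appendix D.1] does not hold in general.

## A Additional Remarks

**Averaging over the sample.** For $n\ge3$, Lemma 1 gives

$$
\mathbb E[\lambda]\le4+\int_4^\infty(4/t)^{3/2}\,dt=12.
$$

By (1), three samples already ensure $\mathbb E[\mathrm{Err}_{abs}]\le12\ln(N/B)$ and $\mathbb E[\mathrm{Err}_{wt}]\le12N/B$.

**Sampling without replacement.** Lemma 1, and hence Theorem 2, holds unchanged, by the usual argument for negatively correlated events [6]. Any $j$ specified draws are all bad with probability at most $p^j$. If $S$ counts the bad draws, then

$$
\mathbb E[t^S]=\sum_{j=0}^n(t-1)^j\,\mathbb E\binom Sj\le\big(1+(t-1)p\big)^n\le\Big(\frac{2t}{1+t}\Big)^n.
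$$

Markov's inequality gives $\Pr[S\ge n/2]\le t^{-n/2}\,\mathbb E[t^S]$, which yields the bound of the lemma.

**Even sample sizes.** The sketch may instead report the average of the two middle frequencies. Each error is convex in the estimate, and $\lambda$ is nonincreasing in $K$. So (1) holds with $K$ equal to the smaller middle rank, and Theorem 2 is unchanged.

## B The Sample Size Needed for the Relative Error

The next proposition shows that the third bound requires a condition on $n$. Expectations are over the $n$ independent draws.

**Proposition 3.** *For odd $n\ge5$, the Cutoff-Median Sketch satisfies*

$$
\frac12+\frac1{2(n-1)}-\frac{8B}N\ \le\ \mathbb E[\mathrm{Err}_{rel}]\ \le\ \frac12+\frac1{n-1}-\frac B{2N}.
$$

*If moreover $n-1\le N/(32B)$, then $\Pr[\mathrm{Err}_{rel}>\frac12]\ge1/(160n^2)$.*

*Proof.* Write $n=2r+1$, $M:=N-B$ and $J:=K-B$. Generate each draw as $B+\lceil Mu\rceil$ with $u$ uniform on $(0,1)$. Then $J=\lceil MX\rceil$, where the median $X$ of the $n$ uniform variables has density proportional to $x^r(1-x)^r$. Symmetry and the identity $\int_0^1x^a(1-x)^b\,dx=\frac{a!\,b!}{(a+b+1)!}$ give

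$$
\mathbb E[J]=\frac{M+1}2,\qquad \mathbb E[X^{-1}]=2+\frac1r,\qquad \mathbb E[X^{-2}]=\frac{2(2r+1)}{r-1}\le10.
$$

Summing the two progressions exactly gives $\mathrm{Err}_{rel}=D/(NK)$, where

$$
D=J^2-(M+1)J+\frac{M(M+1)}2=\Big(J-\frac{M+1}2\Big)^2+\frac{M^2-1}4.
$$

*Upper bound.* Using $K\ge NJ/M$, then $M/J\le1/X$, and then $M+1\le N$, we get

$$
\mathbb E[\mathrm{Err}_{rel}]\le\frac M{N^2}\,\mathbb E\Big[\frac DJ\Big]\le\frac{M(M+1)}{2N^2}\Big(1+\frac1r\Big)\le\frac12+\frac1{2r}-\frac B{2N}.
$$

*Lower bound.* Put $\gamma:=(B+1)/N\le\min\{1,2B/N\}$. Then $D\ge N^2(1-\gamma)^2/4$ and $K\le N(X+\gamma)$. Since $\frac1{X+\gamma}\ge\frac1X-\frac\gamma{X^2}$,

$$
\mathbb E[\mathrm{Err}_{rel}]\ge\frac14\Big((1-2\gamma)\Big(2+\frac1r\Big)-10\gamma\Big)\ge\frac12+\frac1{4r}-\frac{8B}N.
$$

*Probability bound.* We always have $\mathrm{Err}_{rel}\le N/K\le1/X$. Let $A$ be the event $\mathrm{Err}_{rel}>\frac12$. If $n-1\le N/(32B)$, the lower bound and Cauchy–Schwarz give

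$$
\frac1{4n}\le\mathbb E[\mathrm{Err}_{rel}]-\frac12\le\mathbb E[X^{-1}\mathbf 1_A]\le\sqrt{10\Pr[A]}.\qquad\square
$$

Thus, for odd $n\ge5$, a sample size of order $N/B$ is necessary and sufficient for the third bound to hold in expectation. For example, take $B=\lfloor\sqrt N\rfloor$, odd $n=\Theta(\log N)$ and $N$ large. The relative error of the sampled median then exceeds $\frac12$ in expectation, and it does so with probability $\Omega(1/\log^2N)$. The unrestricted claim therefore holds neither in expectation nor with probability $1-1/\mathrm{poly}(N)$.
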